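# The Welfare Cost of Economic Security: Optimal Basefee Mechanisms for Bounded-Slope Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A gas pricing mechanism is *economically secure* if exceeding a usage threshold over a long window requires a prohibitive amount $B$ in fees. Berger, Felten and Fritsch showed how to make exponential EIP-1559 secure. We ask which secure mechanism costs ordinary users the least.

We consider all history-dependent posted-price mechanisms that cap the per-round relative price increase and are secure on every window of $n$ to $2n$ rounds, where $n^{1+\Omega(1)}\le B\le \exp(n^{1/3})$. Demand may change adversarially in every round. We assume that values are bounded, that demand slopes are bounded above and below, and that clearing prices stay away from the price floor. Welfare loss is measured against the hindsight clearing price of each $n$-round period.

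We construct a mechanism whose loss on every such demand sequence is within a factor $O(\log n/\log\log n)$ of that of the best secure mechanism for the sequence. When the demand bounds admit a basic family of linear curves, this factor is optimal, even with randomization. Under the same condition, the best factor attainable by exponential EIP-1559, with any number of targets, is $\Theta(\sqrt n)$.

## 1 Introduction

EIP-1559 [6] prices gas through a basefee that rises after rounds above a gas target and falls after rounds below it. Chains also rely on this feedback to enforce long-term limits, such as a bound on monthly state growth.

Berger, Felten and Fritsch [4] gave this practice a worst-case foundation. They require any window of $n$ rounds with average usage above $U$ to generate at least $B$ in fees, where $B$ is more than anyone can spend. By finding the cheapest violating strategy, exactly for one target and approximately for two, they obtain a curve of secure (target, adjustment rate) pairs.

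Every point on this curve has a cost for ordinary users. A low target leaves capacity unsold. A high target needs an aggressive price response, which turns away valuable transactions during harmless bursts. The security analysis does not say which point to choose. Nor does it say whether the tradeoff is forced by security or is particular to the exponential rule.

We answer both questions, up to constant factors, in a model that treats ordinary demand adversarially as well.

### 1.1 Our Contributions

Call a mechanism *admissible* if its price grows by at most a fixed factor per round and it is secure on all windows of $n$ to $2n$ rounds. This strengthens the requirement of [4], which concerns one window length. Throughout, $n^{1+\Omega(1)}\le B\le\exp(n^{1/3})$.

The *loss* of a mechanism is the welfare it gives up compared with selling each $n$-round period's capacity at that period's clearing price. For a demand sequence, $\mathrm{OPT}$ is the infimum of the loss over admissible mechanisms, including those designed with full knowledge of the sequence. Thus $\mathrm{OPT}$ is the unavoidable cost of security on that sequence.

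The *competitive ratio* of a mechanism is the worst case of $\mathrm{Loss}/\mathrm{OPT}$ over *regular* demand sequences. These have bounded values, slopes bounded above and below, and clearing prices away from the floor. No stochastic assumption is made. Our lower bounds need these bounds to admit certain linear demand curves (condition (1) below).

**An Optimal Mechanism.** We give a deterministic admissible mechanism with competitive ratio $O(\log n/\log\log n)$ (Theorem 4.1). It observes only past gas usage and knows only the bounds that define regularity. It estimates the clearing price from the *time* that net usage takes to move by a fixed amount, and it sets capacity aside only as demand proves to be volatile.

**A Matching Lower Bound.** Every admissible mechanism has ratio $\Omega(\log n/\log\log n)$, even if it is randomized and is told the clearing price (Theorem 5.1).

**Exponential EIP-1559.** The best ratio in this family is $\Theta(\sqrt n)$ (Theorem 6.1). A single target with adjustment rate $A=\Theta(\sqrt n)$ attains it, and further targets cannot improve the order. Moreover, on one fixed demand sequence, every secure choice of parameters loses $\Omega(n^{1/3})\cdot\mathrm{OPT}$.

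These ratios concern the loss rather than total welfare. They are informative when security need not destroy a large fraction of the welfare. The results are asymptotic, and we have not optimized constants.

### 1.2 Structure of the Paper

Section 2 defines the model. Section 3 bounds the loss of every admissible mechanism from below and gives a general way to obtain security. Section 4 presents our mechanism, and Section 5 proves that its ratio is optimal. Section 6 treats exponential EIP-1559.

### 1.3 Related Work

The closest work is [4], from which we take the notion of economic security and the cap on price increases. It does not model welfare or consider rules outside the exponential family.

Roughgarden [13] analyzes the incentives of EIP-1559, and [7, 8] design update rules for stochastic demand. Babaioff and Nisan [2] prove near-optimal welfare for patient bidders under a relaxed block size constraint. Angeris, Diamandis and Moallemi [1] show that EIP-1559-style updates have essentially optimal worst-case regret against fixed prices. Our benchmark is instead the best secure mechanism for each individual sequence, and this separates EIP-1559 from other rules.

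The tension between spare capacity and varying prices or service rates is well studied under stochastic arrivals, both for queues [5, 9] and for reusable resources [3]. Online scheduling with a convex cost of speed goes back to [14].

Several of our tools have precedents. Our roughness measure is a K-functional in the sense of interpolation theory, and is closely related to the taut-string energy of [10]. A response that is exponential in a buffer's displacement appears in [11]. Our price search tolerates misleading observations, as in searching with errors [12], and correcting by elapsed time recalls Bitcoin's difficulty adjustment. We also use the doubling trick and Yao's principle.

## 2 Preliminaries

Fix positive constants $U<L$, $p_{\min}$, $\tau$, $v$, $\alpha\le\beta$ and $\gamma$. Asymptotic notation hides dependence on these constants only. The window length $n$ is sufficiently large, and
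$$n^{1+\gamma}\le B\le \exp(n^{1/3}).$$
For the lower bounds of Sections 5 and 6 we also assume
$$L\ge 2U,\qquad v\ge 10\,p_{\min},\qquad \alpha\le \frac{U}{2v},\qquad \beta\ge \frac{2U}{v}. \tag{1}$$

Round $t=1,2,\dots$ has gas usage $g_t\in[0,L]$ and *net usage* $y_t=g_t-U$. Put $Y_t=y_1+\dots+y_t$. For $t\le0$ we set $g_t=0$ and $Y_t=-Ut$.

*Period* $k$ is the set $I_k=\{(k-1)n+1,\dots,kn\}$. For a sequence $f$ indexed by rounds and an interval $J$, write
$$f(J)=\sum_{t\in J}f_t,\qquad \|f\|_k=\max_{\text{intervals }J\subseteq I_k}|f(J)|.$$
For a sequence $F$ indexed by periods, write $\langle F\rangle=\limsup_{K\to\infty}\frac1K\sum_{k\le K}F_k$.

### 2.1 Mechanisms

A *mechanism* posts a price $p_t\ge p_{\min}$ that is a function of $g_1,\dots,g_{t-1}$.

**Definition 1.** A mechanism is *admissible* if both of the following hold for every usage sequence.

1. It is *smooth*: $p_{t+1}\le(1+\tau)p_t$ for all $t$.
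2. It is *secure*: every interval $J$ with $n\le|J|\le 2n$ and $g(J)>U|J|$ satisfies $\sum_{t\in J}p_tg_t\ge B$.

*Exponential EIP-1559* has finitely many targets $T_i>0$ and adjustment rates $A_i>0$. Its backlogs and prices are
$$z^i_1=0,\qquad z^i_{t+1}=[z^i_t+g_t-T_i]_+,\qquad p_t=p_{\min}\exp\Big(\sum_i \frac{z^i_t}{A_iT_i}\Big).$$

### 2.2 Demand and Welfare

A *demand sequence* consists of non-increasing functions $D_t:[p_{\min},\infty)\to[0,L]$ that vanish on $[v,\infty)$. When a mechanism runs on it, $g_t=D_t(p_t)$. The value of the gas sold at price $p$ is
$$w_t(p)=pD_t(p)+\int_p^\infty D_t(s)\,ds.$$

**Definition 2.** A demand sequence is *regular* if every period $k$ has a *clearing price* $p_k^*\ge 2p_{\min}$ with $\sum_{t\in I_k}D_t(p_k^*)=nU$, and
$$\alpha|p-p_k^*|\le|D_t(p)-D_t(p_k^*)|\le\beta|p-p_k^*|\qquad\text{for all }t\in I_k,\ p\in[p_{\min},v].$$

All demand sequences below are regular. Some round of each period has $D_t(p_k^*)\ge U$, so $v-p_k^*\ge U/\beta$. Define
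$$\mathrm{Loss}_k=\sum_{t\in I_k}\big(w_t(p_k^*)-w_t(p_t)\big),\qquad \mathrm{Loss}=\langle \mathrm{Loss}_k\rangle .$$
For a fixed demand sequence, $\mathrm{OPT}$ is the infimum of $\mathrm{Loss}$ over admissible mechanisms.

For $t\in I_k$, define the *shock*, the *correction* and the *price error* by
$$\xi_t=D_t(p_k^*)-U,\qquad u_t=D_t(p_k^*)-D_t(p_t),\qquad x_t=\min\{p_t,v\}-p_k^*.$$
Then
$$y_t=\xi_t-u_t,\qquad x_tu_t\ge\alpha x_t^2,\qquad |u_t|\le\beta|x_t|. \tag{2}$$
The *unsold capacity* of period $k$ is $R_k=-y(I_k)$. Its *squared error* is $Q_k=\sum_{t\in I_k}x_t^2$.

**Lemma 1.** $\mathrm{Loss}_k=p_k^*R_k+\Theta(Q_k)$.

*Proof.* Write $p=\min\{p_t,v\}$ and $p^*=p_k^*$. Then
$$w_t(p^*)-w_t(p)=p^*u_t+\int_p^{p^*}\big(D_t(p)-D_t(s)\big)\,ds .$$
The first terms sum to $p^*R_k$, since $\xi(I_k)=0$. By monotonicity, the second term is the integral of $|D_t(p)-D_t(s)|$ over the interval between $p$ and $p^*$. It is at most $\beta x_t^2$. For $s$ within $\alpha|x_t|/(2\beta)$ of $p^*$, the integrand is at least $\alpha|x_t|/2$. So the integral is at least $\alpha^2x_t^2/(4\beta)$. ∎

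A mechanism can either let a shock pass into usage or cancel it through the price. The following quantity describes the best split in hindsight.

**Definition 3.** The *roughness* of period $k$ is
$$\rho_k=\min_{e\in\mathbb R^{I_k}}\Big(\|\xi-e\|_k+\sum_{t\in I_k}e_t^2\Big).$$
We set $\rho_0=0$.

**Example 1.** If shocks alternate between $U/2$ and $-U/2$ every $\ell$ rounds, then $e=0$ gives $\rho_k=O(\ell)$. If all shocks have size at most $\theta$, then $e=\xi$ gives $\rho_k\le n\theta^2$.

## 3 Necessary and Sufficient Conditions for Security

We first show that every admissible mechanism pays for roughness and keeps a reserve of order $\log B$. For a run of a mechanism, let
$$X_k=\|y\|_k+\sum_{t\in I_k}u_t^2 .$$
Taking $e=u$ in Definition 3 gives $X_k\ge\rho_k$.

**Proposition 1.** Every admissible mechanism satisfies $R_k\ge0$ for all $k$, and $\mathrm{Loss}=\Omega(\langle X\rangle+\log B)$. In particular,
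$$\mathrm{OPT}=\Omega(\langle\rho\rangle+\log B).$$

*Proof.* Ordinary demand pays at most $2nLv<B/2$ in any $2n$ rounds. Security therefore gives $y(J)\le0$ whenever $n\le|J|\le2n$. By splitting longer intervals, the same holds whenever $|J|\ge n$. Hence $R_k\ge0$, and Lemma 1 gives $\mathrm{Loss}=\Omega(\langle R+Q\rangle)$. Moreover, for $k\ge2$,
$$Y_{(k+1)n}\le Y_t\le Y_{(k-2)n}\qquad\text{whenever }(k-1)n\le t\le kn. \tag{3}$$
Thus $X_k\le R_{k-1}+R_k+R_{k+1}+\beta^2Q_k$, which proves $\mathrm{Loss}=\Omega(\langle X\rangle)$.

Let $q_0=\lfloor\log_{1+\tau}(\tau B/(2Lv))\rfloor=\Theta(\log B)$, and fix $k\ge3$. If all prices in period $k$ exceed $v$, then $R_k=nU=\Omega(\log B)$.

Otherwise take $t\in I_k$ with $p_t\le v$. Consider the usage sequence that follows ordinary demand before round $t$ and then uses $L$ for $q_0$ rounds. By smoothness, these $q_0$ rounds cost at most $Lv(1+\tau)^{q_0}/\tau\le B/2$. Together with the preceding $n$ rounds they cost less than $B$. Security gives
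$$Y_{t-1}-Y_{t-1-n}+(L-U)q_0\le0 .$$
Applying (3) to periods $k-1$ and $k$, we get $R_{k-2}+R_{k-1}+R_k+R_{k+1}\ge(L-U)q_0$. Averaging over $k$ gives $\langle R\rangle=\Omega(\log B)$. ∎

In the other direction, any smooth mechanism can be made secure. Let
$$q=\lceil\log_{1+\tau}(B/(Lp_{\min}))\rceil=\Theta(\log B).$$
There is an *alarm* in round $t+1$ if $Y_t>Y_s-(q+2)L$ for some $s\le t-n$. The *guarded version* of a mechanism multiplies its previous price by $1+\tau$ in alarm rounds. In other rounds it posts the price that the original mechanism assigns to the same usage history.

**Lemma 2.** The guarded version of a smooth mechanism is admissible.

*Proof.* By induction, the guarded price is never below the original price. A return to the original price therefore respects smoothness.

Let $J=[t_1,t_2]$ satisfy $|J|\ge n$ and $g(J)>U|J|$. Let $t$ be the last round of $J$ with $g([t,t_2])\ge L$, so that $g([t,t_2])<2L$. For every $s$ with $t-q<s\le t_2$,
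$$g([t_1,s-1])>U|J|-(q+2)L>0 .$$
Extending $[t_1,s-1]$ to the left to length $|J|$ shows that round $s$ has an alarm. All prices in $[t,t_2]$ are thus at least $(1+\tau)^qp_{\min}\ge B/L$, and at least $L$ gas is bought at these prices. ∎

We next give a way to avoid alarms on ordinary demand. To *aim* at a price $p\in[p_{\min},v]$ means to post $\min\{p,(1+\tau)p_{t-1}\}$, or $p$ itself in round 1. This is always smooth, and it reaches $p$ within $r=\lceil\log_{1+\tau}(v/p_{\min})\rceil=O(1)$ rounds. To *pause* means to aim at $v$. Ordinary demand buys at most $rL$ gas during a pause.

Put $\mu_k=\min_{s\le kn}Y_s$ and $b=(q+2+2r)L$. The *opening pause* of period $k+1$ starts in its first round and lasts until $Y_t\le\mu_k-b$, or until the period ends.

**Lemma 3.** Consider a smooth mechanism that begins every period with the opening pause. Suppose that on a given demand sequence, for every $k\ge 0$,
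$$Y_t\le\mu_k-b+rL\quad\text{in all rounds of period }k+1\text{ after its opening pause.} \tag{4}$$
Then no alarm occurs. Moreover, the opening pause of period $k+1$ lasts $O(h_k+\log B)$ rounds. Here $h_0=0$, and $h_k\ge0$ is any upper bound on the net usage of intervals in period $k$ after its opening pause.

*Proof.* We use induction on $k$, with the hypothesis
$$Y_{kn}\le\mu_{k-1}-b+rL.$$
It holds for $k=0$ because $\mu_{-1}=Un$.

By the hypothesis, $\mu_k$ is attained at a time $(k-1)n+i$ with $1\le i\le n$, and $Y_{kn}\le Y_{(k-1)n}$. In one round, $Y$ falls by at most $U$ and rises by at most $L-U$. Hence
$$Y_{kn}-\mu_k\le\min\{Ui,(L-U)(n-i)\}\le Un(1-U/L).$$
Also $Y_{kn}-\mu_k\le h_k+rL$. The opening pause of period $k+1$ needs at most $(Y_{kn}-\mu_k+b+rL)/U+1$ rounds. It therefore has the stated length and finishes within the period. Now (4) gives the hypothesis for $k+1$.

To exclude alarms, take $t\in I_{k+1}$ and $s\le t-n$. If $t$ is after the opening pause, then (4) and $Y_s\ge\mu_k$ give $Y_t\le Y_s-(q+2)L$. If $t$ is inside it, then
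$$Y_t\le Y_{kn}+rL-U(t-kn)\le\mu_{k-1}-U(t-kn)-(q+2)L\le Y_s-(q+2)L.$$
The last step holds because $s\le(k-1)n+(t-kn)$. ∎

## 4 The Tick Mechanism

Set
$$\lambda=\sqrt{\log n},\qquad m=\lceil\log_\lambda(nv)\rceil=\Theta(\log n/\log\log n).$$
This section proves our main result.

**Theorem 4.1.** There is a deterministic admissible mechanism, depending only on $n$, $B$ and the fixed constants, such that for every regular demand sequence and every period $k$,
$$\mathrm{Loss}_k=O\big(m(\rho_{k-1}+\rho_k)+\log B\big).$$
In particular, $\mathrm{Loss}=O(\log n/\log\log n)\cdot\mathrm{OPT}$.

Informally, the mechanism holds its price until net usage has moved by an amount $W$. If $W$ is large compared with the roughness, then either the elapsed time reveals the price error up to a constant factor, or the observation uses up part of the roughness. A separate price offset, which grows by a factor $\lambda$ at each step outward, keeps net usage in a band of width $O(mW)$. The right $W$ is found by increasing a guess geometrically.

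### 4.1 Definition

Each period begins with the opening pause and continues with a sequence of *phases*. Whatever is in progress stops when the period ends.

A phase has a parameter $W$. The first phase of each period has $W=8(r+2)L$. Each new phase multiplies $W$ by $2C_1$, where $C_1\ge1$ is a constant chosen in Section 4.3.

A phase first pauses until $Y$ is at least $(2m+1)W$ below its value at the start of the phase. Let $Z$ denote the net usage since the end of this pause. The mechanism sets a *level* $j=0$ and a *center* $c=p_{\min}$. Define the offsets
$$d_0=0,\qquad d_i=\min\{v,\lambda^i/n\}\quad(i\ge1).$$
The phase then repeats the following *tick*. Clipping is always to $[p_{\min},v]$.

1. Let $p$ be $c+\operatorname{sign}(j)\,d_{|j|}$, clipped. Aim at $p$ until $|Z-jW|\ge W$.
2. Let $\ell$ be the number of rounds this took, and let $\sigma=\operatorname{sign}(Z-jW)$. Put $s=\sigma W/(2\beta\ell)$.
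3. Replace $c$ by $\max\{c,p+s\}$ if $\sigma=1$, and by $\min\{c,p+s\}$ if $\sigma=-1$. Clip $c$, and replace $j$ by $j+\sigma$.

For an interval $J$, let $V(J)=\min_{\bar p}\sum_{t\in J}(p_t-\bar p)^2$. Let $V$ denote this quantity for the rounds since the opening pause. After every round of a tick, the phase ends if $|j|=2m$ or $V>C_1mW$.

The *tick mechanism* is the guarded version of this rule. It is admissible by Lemma 2.

On ordinary demand the guard is inactive. Indeed, $|Z|\le2mW+L$ during the ticks, so $Y$ is then below its value at the start of the phase. During a pause, $Y$ rises by at most $rL$. Hence (4) holds and Lemma 3 applies.

### 4.2 A Phase with a Large Enough Guess

Fix a period. Write $p^*$ for its clearing price and $\rho$ for its roughness, and let $e$ attain the minimum in Definition 3. No implicit constant in this subsection depends on $C_1$.

**Proposition 2.** In a phase with $W\ge8\rho$, the level never reaches $\pm2m$, and the sum of $x_t^2$ over the rounds of its ticks is $O(\lambda W)$.

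*Proof.* Consider a completed tick $J$ of length $\ell$ that aims at $p$. Put
$$x=p-p^*,\qquad \bar u=\sum_{t\in J}\big(D_t(p^*)-D_t(p)\big).$$
Then $\bar u$ has the sign of $x$, and $\alpha\ell|x|\le|\bar u|\le\beta\ell|x|$.

Between ticks we have $|Z-jW|\le L$, so $|y(J)-\sigma W|\le2L$. The posted price differs from $p$ in at most $r$ rounds, so $|u(J)-\bar u|\le rL$. Finally, $|\xi(J)-e(J)|\le\rho$. Combining these with (2) gives
$$|\sigma W+\bar u-e(J)|\le\rho+(r+2)L\le W/4. \tag{5}$$

**Clean and noisy ticks.** Call the tick *clean* if $|e(J)|\le W/4$, and *noisy* otherwise. For a clean tick, (5) gives $W/2\le-\sigma\bar u\le3W/2$. Therefore $s$ and $x$ have opposite signs, and
$$\frac{\alpha}{3\beta}|x|\le|s|\le|x|. \tag{6}$$
In particular, $p+s$ lies between $p$ and $p^*$.

For a noisy tick we have $W<4|e(J)|$, and (5) gives $|\bar u|\le6|e(J)|$. By Cauchy–Schwarz,
$$W(|s|+|x|)=O\big(e(J)^2/\ell\big)=O\Big(\sum_{t\in J}e_t^2\Big).$$
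Let $\nu=|s|+|x|$ for a noisy tick and $\nu=0$ for a clean one. Summing over completed ticks gives $\sum\nu=O(\rho/W)=O(1)$.

**Progress of the center.** Let $\Phi$ and $\Phi'$ be the values of $|c-p^*|$ before and after a tick. Define its *progress* as
$$\Pi=\Phi-\Phi'+2\nu .$$
By telescoping, $\sum\Pi=O(1)$. A clean tick can move $c$ only toward $p^*$, and not past it, so it has $\Pi\ge0$. A noisy tick has $\Phi'\le\max\{\Phi,\nu\}$, so it has $\Pi\ge\nu$.

Call a tick *outward* if it increases $|j|$, and *inward* otherwise. Let $d=d_{|j|}$ be the offset it uses. We claim that
$$d+|x|=O(\Pi)\ \text{ for outward ticks},\qquad |x|=O(\Pi+d)\ \text{ for inward ticks}. \tag{7}$$

First take an outward tick with $j\ge0$ and $\sigma=1$. The new center is $p+s$, clipped. There are three cases.

- The tick is clean. Then $c+d=p<p+s\le p^*$, so $\Pi=d+s$. Now apply (6).
- The tick is noisy and $p=c+d$. Then $d\le\Phi+|x|$ and $\Phi'\le\nu$, so $d\le\Pi$. Also $|x|\le\nu\le\Pi$.
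- The tick is noisy and $p$ was clipped. Then $|x|=v-p^*\ge U/\beta$, so $d\le v=O(|x|)$. Again $|x|\le\Pi$.

The case $j\le0$, $\sigma=-1$ is symmetric, using $p^*-p_{\min}\ge p_{\min}$ when $p$ is clipped.

Now take an inward tick, say with $j\ge1$ and $\sigma=-1$. If it is noisy, then $|x|\le\Pi$. If it is clean, then
$$p^*\le p+s\le c+d-|s|.$$
The center therefore moves toward $p^*$ by at least $|s|-d$. Thus $|s|\le\Pi+d$, and (6) applies. The other direction is symmetric, which proves (7).

**Summing over ticks.** By (7), the offsets of outward ticks sum to $O(1)$. Reaching $|j|=2m$ would take at least $m$ outward ticks with offset $v$. This is impossible for large $n$, which proves the first assertion.

There are no more inward ticks from $|j|=i$ than outward ticks from $|j|=i-1$. Also $d_i\le\lambda d_{i-1}+\lambda/n$, and there are at most $n$ ticks. Hence the offsets of inward ticks sum to $O(\lambda)$. By (7),
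$$\sum_{\text{ticks}}|x|=O(\lambda).$$
This remains true if we include a final unfinished tick.

For every tick, finished or not, the estimates leading to (5) give $\alpha\ell|x|\le|e(J)|+2W$. Multiply by $|x|$ and use
$$|x|\,|e(J)|\le\frac\alpha2\ell x^2+\frac1{2\alpha}\sum_{t\in J}e_t^2 .$$
This yields $\ell x^2=O\big(W|x|+\sum_{t\in J}e_t^2\big)$, which sums to $O(\lambda W+\rho)=O(\lambda W)$.

It remains to count rounds in which the posted price has not yet reached $p$. Completed ticks and phase pauses last at least $r$ rounds. So in these rounds the posted price lies between the previous aim and the current one. They contribute $O(1+\sum|x|)=O(\lambda)$ in total. ∎

### 4.3 Finding the Right Guess

The mechanism cannot observe its price errors, because it does not know $p^*$. The next lemma bounds them by observable quantities and the roughness.

**Lemma 4.** For every interval $J$ in the period,
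$$V(J)\le\sum_{t\in J}x_t^2=O\big(V(J)+|y(J)|+\rho\big).$$

*Proof.* All posted prices are at most $v$, so $x_t=p_t-p^*$. Taking $\bar p=p^*$ gives the first inequality.

Now let $\bar p$ be the mean price on $J$. Put $f_t=p_t-\bar p$ and $\Delta=\bar p-p^*$, so that $x_t=f_t+\Delta$. By (2), $|u(J)-e(J)|\le\rho+|y(J)|$. Therefore
$$\alpha\sum_J x_t^2\le\sum_J f_tu_t+\Delta\,u(J)\le\beta\sum_J|f_t||x_t|+\sum_J(x_t-f_t)e_t+v\big(\rho+|y(J)|\big).$$
By the AM–GM inequality, the two sums on the right total at most $\frac\alpha2\sum_Jx_t^2+O(V(J)+\rho)$. Rearranging proves the lemma. ∎

*Proof of Theorem 4.1.* A phase with parameter $W$ pauses for $O(mW)$ rounds, and every interval inside the phase has $|y(J)|=O(mW)$. The parameter at least doubles between phases. So every interval between the opening pause and the end of this phase satisfies
$$|y(J)|=O(mW), \tag{8}$$
with a constant independent of $C_1$.

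One round increases $V$ by at most $v^2$. Suppose that $V\le mW$ when a phase starts, as holds for the first phase. If $C_1$ is large enough, then $V\le C_1mW$ after its pause. The stopping rule then gives
$$V\le C_1mW+v^2\le2C_1mW \tag{9}$$
throughout the phase. The next parameter is $2C_1W$, so the supposition holds for the next phase too.

Consider a phase with $W\ge8\rho$. By Lemma 4 and (8), the squared errors between the opening pause and the start of this phase sum to $O(mW)$. Its own pause adds $O(mW)$. By Proposition 2, its ticks add $O(\lambda W)=O(mW)$. The first inequality of Lemma 4 now gives $V\le C_0mW$ throughout the phase, with $C_0$ independent of $C_1$.

Fix a sufficiently large $C_1>C_0$. Then neither stopping condition can occur in such a phase. Consequently, the last phase of period $k$ has $W=O(\rho_k+1)$.

By (8), (9) and Lemma 4, the rounds after the opening pause contribute $O(m(\rho_k+1))$ to each of $R_k$ and $Q_k$. By (8) and Lemma 3, the opening pause lasts $O(m(\rho_{k-1}+1)+\log B)$ rounds, each contributing $O(1)$. Since $m=O(\log B)$, Lemma 1 gives the bound on $\mathrm{Loss}_k$.

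Averaging over $k$ and applying Proposition 1 gives $\mathrm{Loss}=O(m)\cdot\mathrm{OPT}$. ∎

## 5 A Matching Lower Bound

A *randomized admissible mechanism* is a random choice of an admissible mechanism. The demand sequence is fixed before this choice is made.

**Theorem 5.1.** Assume (1). For every randomized admissible mechanism there is a regular demand sequence, with clearing price $2p_{\min}$ in every period, on which almost surely
$$\mathrm{Loss}=\Omega(\log n/\log\log n)\cdot\mathrm{OPT}.$$

The hard instances contain surges that accelerate through many stages and stop at a random one. With foresight, a mechanism cancels the slow stages cheaply and lets only the fastest stage through. Without foresight, it cannot tell which stage is the last.

Let $p^\circ=2p_{\min}$. A *linear instance* has
$$D_t(p)=(U+\xi_t)\frac{[v-p]_+}{v-p^\circ},\qquad|\xi_t|\le U/2,\qquad\xi(I_k)=0\ \text{ for all }k.$$
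Under (1), it is regular with clearing price $p^\circ$ and shocks $\xi_t$.

To *flatten* round $t$ means to post the price that sells exactly $U$. This price is $p^\circ+O(|\xi_t|)$. Fix a constant $0<\varepsilon\le U/2$ so small that, for $|\xi_t|\le\varepsilon$, these prices lie in $[p_{\min},v]$ and within a factor $1+\tau$ of each other.

**Lemma 5.** In a linear instance, let $F$ be a set of rounds with $|\xi_t|\le\varepsilon$. Suppose that $|\sum_{t\in J\setminus F}\xi_t|\le h$ for every interval $J$ inside a period. Put $E_k=\sum_{t\in F\cap I_k}\xi_t^2$. Then
$$\mathrm{OPT}=O(h+\langle E\rangle+\log B).$$

*Proof.* In each period, perform the opening pause and keep pausing until $Y$ has fallen by a further $h$. In the remaining rounds, flatten those in $F$ and post $p^\circ$ in the others.

This rule is smooth and satisfies (4). By Lemmas 2 and 3, its guarded version is admissible, raises no alarm on this instance, and pauses for $O(h+\log B)$ rounds per period. Thus $R_k=O(h+\log B)$ and $Q_k=O(h+E_k+\log B)$. Apply Lemma 1. ∎

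*Proof of Theorem 5.1.* Let $M$ be the largest integer with $M^M\le n^{1/8}$, so that $M=\Theta(\log n/\log\log n)$. Put
$$N=M^{M-1},\qquad h=\varepsilon\lceil\sqrt n\rceil,\qquad \ell_i=\lceil\sqrt n\rceil M^{M-i}\quad(1\le i\le M).$$
*Stage* $i$ consists of $\ell_i$ rounds with shock $h/\ell_i\le\varepsilon$. A *surge of depth* $d$ runs stages $1,\dots,d$, and then runs them in reverse order with negated shocks.

Each period consists of $N$ surges followed by zero shocks. They fit, because their total length is at most $4N\ell_1=O(n^{3/4})$. The depths lie in $\{1,\dots,M\}$ and are independent, with $\Pr[d\ge i]=M^{1-i}$.

**The benchmark.** Let $F$ contain all rounds of each surge except the two copies of its deepest stage. The remaining shocks have interval sums of size at most $h$.

Stage $i<M$ is flattened with probability $M^{-i}$. Its two copies then add $2h^2/\ell_i=2\varepsilon hM^{i-M}$ to $E_k$. Hence
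$$\mathbb E[E_k]\le N\cdot M\cdot2\varepsilon hM^{-M}=2\varepsilon h.$$
Since $\log B=O(h)$, the strong law of large numbers and Lemma 5 give $\mathrm{OPT}=O(h)$ almost surely.

**The mechanism.** Fix a deterministic admissible mechanism, and condition on everything before a given surge. Let $a_i$ be the total correction it would make in ascending stage $i$ if the depth were $M$. It makes the same correction whenever $d\ge i$, because demand is the same through that stage.

Suppose first that $\sum_ia_i\ge Mh/2$. By Cauchy–Schwarz, the expected sum of $u_t^2$ over the surge is at least
$$\sum_{i=1}^M M^{1-i}\frac{a_i^2}{\ell_i}=\frac{\varepsilon}{hN}\sum_{i=1}^Ma_i^2\ge\frac{\varepsilon Mh}{4N}.$$
Suppose instead that $\sum_ia_i<Mh/2$. With probability $1/N$ the depth is $M$, and then the ascending stages have net usage above $Mh/2$.

Define the *score* of a surge as its sum of $u_t^2$, plus the absolute net usage of its ascending stages if its depth is $M$. In both cases above, the conditional expected score is $\Omega(Mh/N)$.

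The quantity $X_k$ is at least the total score of the surges in period $k$ that have no earlier surge of depth $M$ in that period. This is because at most one of them contributes a net usage term. Each surge is counted with probability at least $(1-1/N)^{N-1}\ge1/3$, and this event is determined before the surge starts. Therefore
$$\mathbb E[X_k\mid\text{earlier periods}]=\Omega(Mh).$$

The variables $X_k$ are uniformly bounded, so the strong law for martingale differences gives $\langle X\rangle=\Omega(Mh)$ almost surely. Proposition 1 then gives $\mathrm{Loss}=\Omega(M)\cdot\mathrm{OPT}$ almost surely, with a constant independent of the mechanism. For a randomized mechanism, Fubini's theorem provides one demand sequence on which this holds with probability one. ∎

## 6 Setting the Parameters of Exponential EIP-1559

We now evaluate the exponential family against the same benchmark.

**Theorem 6.1.** The following hold for regular demand.

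1. There is an admissible single-target exponential mechanism with $AT=\sqrt n$ and $U-T=\Theta(\log B/\sqrt n)$ whose competitive ratio is $O(\sqrt n)$.
2. Under (1), every admissible exponential mechanism, with any number of targets, has competitive ratio $\Omega(\sqrt n)$.
3. Under (1), there is one demand sequence on which every admissible exponential mechanism has $\mathrm{Loss}=\Omega(n^{1/3})\cdot\mathrm{OPT}$.

The obstacle is that the same coefficients govern the response to an attack and the response to small fluctuations.

For an integer $4\le\ell\le n/2$, the *$\ell$-wave* is the following linear instance. Each period has $\lfloor n/(2\ell)\rfloor$ cycles, followed by zero shocks. A cycle has $\ell$ *high* rounds with shock $U/2$ and then $\ell$ *low* rounds with shock $-U/2$. Lemma 5 with $F=\emptyset$ gives
$$\mathrm{OPT}=O(\ell+\log B). \tag{10}$$

**Proposition 3.** Assume (1). For an admissible exponential mechanism, let $a=\sum_{i:T_i<U}1/(A_iT_i)$. Then $a>0$, and on the $\ell$-wave,
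$$\mathrm{Loss}=\Omega\Big(\frac{\log B}{a}+n\min\{1,a\ell\}^2\Big).$$

*Proof.* Let $\delta=U-\min_iT_i$. Apply security to constant usage slightly above $U$ in the first $n$ rounds, and let this usage decrease to $U$. We obtain
$$B\le nUp_{\min}\exp(an\delta).$$
Since $B\ge n^{1+\gamma}$, this gives $a>0$ and $n\delta=\Omega((\log B)/a)$.

On ordinary demand, backlogs grow only while the price is below $v$, so they stay bounded. Long-run average usage is thus at most $U-\delta$, and $\mathrm{Loss}=\Omega(n\delta)$. This proves the first term. If $\delta\ge U/8$, it proves the second as well.

Assume now that all targets exceed $7U/8$. We show that the squared errors in each cycle sum to $\Omega(\ell\min\{1,a\ell\}^2)$. If the corrections in its high rounds total at least $U\ell/4$, this follows from (2) and Cauchy–Schwarz.

Otherwise, every backlog with $T_i<U$ is at least $U\ell/4$ when the low rounds begin. None of these backlogs is truncated at zero during the next $\kappa=\lfloor\ell/4\rfloor$ rounds. By (1), demand in a low round is at most $9U/16$ at any price. So in each of these rounds no backlog grows, and the log price falls by at least $aU/4$.

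We therefore have $\kappa+1$ log prices spaced at least $aU/4$ apart. At least half of them are at distance at least $\kappa aU/16$ from $\log p^\circ$. Each of those rounds has $|x_t|=\Omega(\min\{1,a\ell\})$, as required.

Summing over cycles and applying Lemma 1 proves the second term. ∎

*Proof of Theorem 6.1.*

**Part 1.** Let $a=1/(AT)=n^{-1/2}$ and $T=U-\delta$, where
$$n\delta=\sqrt n\,\log\big(B/(Lp_{\min})\big)+2L.$$
The mechanism is smooth because $\exp(aL)\le1+\tau$. Given a violating window $[t_1,t_2]$, choose $t$ as in Lemma 2. Throughout $[t,t_2]$, the backlog is at least $n\delta-2L$, so the price is at least $B/L$. This proves security.

Fix a period, with $p^*$, $\rho$ and $e$ as in Section 4.2. By Proposition 1, it suffices to show
$$\mathrm{Loss}_k=O\big(\sqrt n\,(\rho+\log B)\big).$$
If $\rho>\sqrt n/2$, this follows from $\mathrm{Loss}_k\le nLv$. So assume $\rho\le\sqrt n/2$.

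On ordinary demand, $p_t\le v\exp(aL)$ and $z_t=O(\sqrt n)$. Write $z_{t+1}=z_t+g_t-T+\iota_t$, where $0\le\iota_t\le L$ accounts for truncation. If $\iota_t>0$, then $z_t<L$, and so $x_t\le-p_{\min}/2$.

Let $\tilde z_t$ be $z_t$ minus the sum of $\xi-e$ over the earlier rounds of the period. Then
$$|\tilde z_t-z_t|\le\rho,\qquad \tilde z_{t+1}-\tilde z_t=e_t+\delta-u_t+\iota_t.$$
Let $\psi(z)=p_{\min}\exp(az)-p^*$, and let $\Psi$ be its antiderivative with minimum zero. Then $\Psi(\tilde z_t)=O(\sqrt n)$. By the mean value theorem,
$$\Psi(\tilde z_{t+1})-\Psi(\tilde z_t)=\psi(\zeta_t)(e_t+\delta-u_t+\iota_t)$$
for some $\zeta_t$ with $|\zeta_t-z_t|\le\rho+L$.

We have $\psi(\zeta_t)=x_t+O(a(\rho+1))$. If $\iota_t>0$, then $a\zeta_t\le\frac12+2aL<\log2$, so $\psi(\zeta_t)<0$. Using (2) and AM–GM, we get
$$\Psi(\tilde z_{t+1})-\Psi(\tilde z_t)\le-\frac\alpha2x_t^2+O\big(e_t^2+\delta^2+a^2(\rho+1)^2\big).$$
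Summing over the period gives
$$Q_k=O\big(\sqrt n+n\delta^2+(\rho+1)^2\big)=O\big(\sqrt n\,(\rho+\log B)\big).$$
Finally,
$$R_k\le n\delta+O(\sqrt n)+\iota(I_k)=O(\sqrt n\log B+Q_k).$$
Lemma 1 completes the bound.

**Part 2.** If $a\le n^{-1/2}$, take $\ell=4$. Proposition 3 gives a loss of $\Omega(\sqrt n\log B)$, while (10) gives $\mathrm{OPT}=O(\log B)$. If $a>n^{-1/2}$, take $\ell=\lceil\sqrt n\rceil$. The loss is then $\Omega(n)$, while $\mathrm{OPT}=O(\sqrt n)$.

**Part 3.** Take $\ell=\lceil\log B\rceil$, so that $\mathrm{OPT}=O(\log B)$. If $a\le n^{-1/3}$, the first term of Proposition 3 is at least $n^{1/3}\log B$. Otherwise, the second term is at least $\min\{n,n^{1/3}\log^2B\}\ge n^{1/3}\log B$. ∎

## 7 Conclusion

For regular demand, one admissible mechanism comes within a factor $O(\log n/\log\log n)$ of the unavoidable cost of security on every demand sequence. Under condition (1), this order is optimal, while the best factor for exponential EIP-1559 is $\Theta(\sqrt n)$ regardless of the number of targets. In this model, much of the tradeoff between a high target and a gentle price response is therefore due to the exponential rule rather than to security.

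Three questions remain. First, our benchmark must be secure on all windows of $n$ to $2n$ rounds. A benchmark that is secure only at length exactly $n$ could exploit $n$-periodic demand, and we prove nothing against it. Second, the model excludes users who delay their transactions and demand curves with jumps at the clearing price. Third, our mechanism builds its reserve through pauses. Their welfare cost is included in the bounds, but a deployed version would need a gentler way to save capacity.
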